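# A Short Proof of the Lipschitz Continuity of Node-Variant Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-variant graph filters (NVGFs) let each node of a graph apply its own polynomial filter. Gama, Anderson and Sojoudi showed that a perturbation of size $\varepsilon$ of an $N$-node graph changes such a filter by at most $\varepsilon C\sqrt N(1+8N)+O(\varepsilon^2)$, where $C$ is a Lipschitz constant of the frequency responses. We derive this theorem from one polynomial division, which gives the exact change at a single node for a single input frequency. The proof takes a few lines, needs no auxiliary lemma, and replaces $\sqrt N(1+8N)$ by $N$. When the Lipschitz condition covers the spectra of both graphs, the second-order term disappears. Separately, we show that the best possible factor in that case has order $\sqrt N\log N$.

## 1 Introduction

Graph filters are the linear building blocks of graph neural networks. They are often designed on one graph and run on a slightly different one, so it matters how much their output can change with the graph. For NVGFs [2], Gama, Anderson and Sojoudi [1, Theorem 3] proved that if the matrices describing two graphs satisfy $\|\hat S-S\|_2\le\varepsilon$, then

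$$
\big\|\big(H^{\rm nv}(\hat S)-H^{\rm nv}(S)\big)x\big\|_2\le \varepsilon C\sqrt N(1+8N)\|x\|_2+O(\varepsilon^2). \tag{1}
$$

Their proof expands the powers of $\hat S$ to first order and diagonalizes $\hat S-S$. It then splits this perturbation with an eigenvector misalignment lemma from [3], rewrites one piece with a second lemma on elementwise matrix products, and bounds three terms separately.

These steps can all be avoided by looking at one node and one frequency at a time. Our contributions are the following.

**(C1)** We give a short, self-contained proof of (1), with $N$ in place of $\sqrt N(1+8N)$. It requires neither distinct eigenvalues nor symmetry of $\hat S$.

**(C2)** We remove the term $O(\varepsilon^2)$ when $\hat S$ is symmetric and the Lipschitz condition covers both spectra.

**(C3)** We determine the optimal dependence on $N$ for responses that are Lipschitz on an interval. This result is not used in (C1) or (C2).

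Proofs are in the appendices. The first proof of Appendix A is the entire argument for (C1).

**Related work.** NVGFs are due to Segarra, Marques and Ribeiro [2], as is the description of their output node by node. Gao, Prorok and Isufi [4] study the stability of a larger class of filters under relative perturbations. Their bound for NVGFs involves an eigenvector misalignment and also has order $N^{3/2}$ in the worst case. We know of no earlier proof of (1) other than the one in [1].

The closest work in method is that of Levie, Huang, Bucci, Bronstein and Kutyniok [5]. They compare a single spectral filter on two graphs by testing it on an eigenvector and bounding difference quotients. The estimate (9) below is an instance of their transferability inequality, and is essentially the rank-one case of Kittaneh's Hilbert–Schmidt inequality [6]. We claim no novelty for it. Here we apply that idea to each row of an NVGF. We also keep the difference quotient as a polynomial, so that a hypothesis on the spectrum of $S$ alone suffices.

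For (C3), the upper bound rests on a theorem of Aleksandrov and Peller [7]. The lower bound adapts the classical pairing of a geometric spectrum with the Hilbert matrix, as used by Davies [8].

## 2 The Node-Variant Graph Filter

Let a symmetric matrix $S\in\mathbb R^{N\times N}$ describe an undirected weighted graph. Choose an orthogonal matrix $V$ whose columns satisfy $Sv_j=\lambda_jv_j$. We write $e_t$ for the $t$-th coordinate vector, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

An NVGF of order $K$ is specified by real filter taps $h_{tk}$, with $1\le t\le N$ and $0\le k\le K$. On a graph described by a matrix $A$, it acts as

$$
H^{\rm nv}(A)=\sum_{k=0}^K\operatorname{diag}(h_{1k},\dots,h_{Nk})\,A^k .
$$

The frequency response at node $t$ is the polynomial $\tilde h_t(\lambda)=\sum_{k=0}^K h_{tk}\lambda^k$. Taking row $t$ in the definition gives

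$$
e_t^{\mathsf T}H^{\rm nv}(A)=e_t^{\mathsf T}\tilde h_t(A). \tag{2}
$$

For a second matrix $\hat S$, we denote the change in the filter by

$$
\Delta=H^{\rm nv}(\hat S)-H^{\rm nv}(S).
$$

## 3 Perturbation Analysis

Dividing $\tilde h_t(\lambda)$ by $\lambda-\lambda_j$ defines a polynomial $q_{tj}$ with

$$
\tilde h_t(\lambda)-\tilde h_t(\lambda_j)=q_{tj}(\lambda)\,(\lambda-\lambda_j). \tag{3}
$$

The value $q_{tj}(\lambda_i)$ is a difference quotient of $\tilde h_t$ if $\lambda_i\ne\lambda_j$, and is the derivative $\tilde h_t'(\lambda_j)$ otherwise. Any Lipschitz constant $C$ of the frequency responses therefore satisfies

$$
|q_{tj}(\lambda_i)|\le C\qquad\text{for all } i,j,t\in\{1,\dots,N\}. \tag{4}
$$

This is all we assume about $C$.

**Theorem 1 (Lipschitz continuity of the NVGF).** *Let $S\in\mathbb R^{N\times N}$ be symmetric and suppose that (4) holds. If $\hat S\in\mathbb R^{N\times N}$ satisfies $\|\hat S-S\|_2\le\varepsilon$, then for every $x\in\mathbb R^N$,*

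$$
\big\|\big(H^{\rm nv}(\hat S)-H^{\rm nv}(S)\big)x\big\|_2\le\big(\varepsilon CN+O(\varepsilon^2)\big)\|x\|_2 . \tag{5}
$$

*For $\varepsilon\le1$, the implied constant depends only on $S$ and the filter taps.*

Since $N\le\sqrt N(1+8N)$, Theorem 1 implies (1). An explicit remainder, valid for every $\varepsilon>0$, is given after the proof.

**On the hypothesis.** Condition (4) consists of exactly the bounds used in [1]. The statement there calls $C$ the Lipschitz constant of the responses and displays the inequalities $|\tilde h_t(\lambda_j)-\tilde h_t(\lambda_i)|\le C|\lambda_j-\lambda_i|$. The proof there also uses the Lipschitz property in the form $|\tilde h_t'(\lambda_i)|\le C$, which is the case $i=j$ of (4).

This derivative bound has to be read as part of the hypothesis, because (1) is false without it. Take

$$
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \hat S=(1+\varepsilon)S,\qquad \tilde h_1(\lambda)=\tilde h_2(\lambda)=\lambda^2 .
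$$

The responses take the same value at the eigenvalues $\pm1$, so the inequalities between eigenvalues hold with arbitrarily small $C$. Yet $\Delta=(2\varepsilon+\varepsilon^2)I$.

The remainder in (5) appears only because (4) says nothing about the eigenvalues of $\hat S$.

**Proposition 2 (Bound without remainder).** *Let $S$ and $\hat S$ be symmetric, with $\|\hat S-S\|_2\le\varepsilon$. Suppose that $|\tilde h_t(\mu)-\tilde h_t(\lambda_j)|\le C|\mu-\lambda_j|$ for all $t,j$ and every eigenvalue $\mu$ of $\hat S$. Then $\|\Delta\|_2\le\varepsilon CN$.*

In particular, Proposition 2 applies whenever the responses are $C$-Lipschitz on an interval containing both spectra. The two graphs need not be close.

## 4 Dependence on the Number of Nodes

It is natural to ask how far the factor $N$ is from optimal. Let $\kappa_N$ be the smallest number such that

$$
\|\Delta\|_2\le\kappa_N\,C\,\|\hat S-S\|_2 \tag{6}
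$$

for all symmetric $S,\hat S\in\mathbb R^{N\times N}$ and all NVGFs, of any order, whose responses are $C$-Lipschitz on an interval containing both spectra. Proposition 2 gives $\kappa_N\le N$.

**Proposition 3 (Optimal order).** *There are absolute constants $c_1,c_2>0$ such that, for all $N\ge2$,*

$$
c_1\sqrt N\log N\le\kappa_N\le c_2\sqrt N\log N .
$$

Growth with $N$ is thus unavoidable. Unlike the results of Section 3, the upper bound here relies on a substantial theorem from operator theory.

## 5 Conclusion

Each row of an NVGF is a row of an ordinary polynomial filter. On an eigenvector of the original graph, the change in that filter factors exactly through the perturbation. These two facts give the stability theorem of [1] with a smaller constant, and no eigenvector misalignment enters. The filters that attain the lower bound in Proposition 3 have unrestricted order, and we leave open the optimal joint dependence on $N$ and $K$.

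## A Lipschitz Continuity of Node-Variant Graph Filters

**Proof of Theorem 1.** Fix a node $t$ and an eigenvector $v_j$. By (2), (3) and $Sv_j=\lambda_jv_j$,

$$
\begin{aligned}
e_t^{\mathsf T}\Delta v_j
&=e_t^{\mathsf T}\big(\tilde h_t(\hat S)-\tilde h_t(\lambda_j)I\big)v_j\\
&=e_t^{\mathsf T}q_{tj}(\hat S)\,(\hat S-\lambda_jI)v_j\\
&=e_t^{\mathsf T}q_{tj}(\hat S)\,(\hat S-S)v_j .
\end{aligned}\tag{7}
$$

The symmetric matrix $q_{tj}(S)$ has eigenvalues $q_{tj}(\lambda_i)$, so its norm is at most $C$ by (4). A polynomial map is Lipschitz on bounded sets, so $\|q_{tj}(\hat S)\|_2\le C+O(\varepsilon)$. By (7), each of the $N^2$ entries of $\Delta V$ is then at most $\varepsilon C+O(\varepsilon^2)$ in absolute value. Since $V$ is orthogonal,

$$
\|\Delta\|_2=\|\Delta V\|_2\le\|\Delta V\|_F\le N\max_{t,j}|e_t^{\mathsf T}\Delta v_j|, \tag{8}
$$

and (5) follows. ∎

**The remainder.** To make the $O(\varepsilon^2)$ term explicit, put $R=\|S\|_2+\varepsilon$. We have $q_{tj}(\lambda)=\sum_{k=1}^K h_{tk}\sum_{r=0}^{k-1}\lambda_j^{k-1-r}\lambda^r$, and telescoping gives $\|\hat S^r-S^r\|_2\le rR^{r-1}\varepsilon$. Hence

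$$
\|q_{tj}(\hat S)-q_{tj}(S)\|_2\le\varepsilon M,\qquad M=\max_t\sum_{k=2}^K\binom k2|h_{tk}|R^{k-2}.
$$

Thus $\|\Delta\|_2\le\varepsilon CN+\varepsilon^2MN$ for every $\varepsilon>0$.

**Proof of Proposition 2.** In an orthonormal eigenbasis of $\hat S$, the matrices $\tilde h_t(\hat S)-\tilde h_t(\lambda_j)I$ and $\hat S-\lambda_jI$ are both diagonal. In absolute value, each entry of the first is at most $C$ times the corresponding entry of the second. Therefore

$$
\big\|\big(\tilde h_t(\hat S)-\tilde h_t(\lambda_j)I\big)v_j\big\|_2\le C\|(\hat S-\lambda_jI)v_j\|_2=C\|(\hat S-S)v_j\|_2\le\varepsilon C. \tag{9}
$$

The first line of (7) now gives $|e_t^{\mathsf T}\Delta v_j|\le\varepsilon C$, and (8) finishes the proof. ∎

## B Optimal Dependence on the Number of Nodes

**Proof of Proposition 3.** *Upper bound.* We use the following result [7, inequality (1.2) and Section 11]. There is an absolute constant $c$ such that, if $f:\mathbb R\to\mathbb R$ is $C$-Lipschitz and $A,B$ are self-adjoint with $A$ having at most $N$ spectral points, then

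$$
\|f(A)-f(B)\|_2\le c(1+\log N)\,C\,\|A-B\|_2 .
$$

Restrict $\tilde h_t$ to the smallest closed interval containing both spectra, and extend it to $\mathbb R$ by constants on either side. By (2) and the cited result, every row of $\Delta$ has norm at most $c(1+\log N)C\|\hat S-S\|_2$. Summing the squares over the $N$ rows gives the upper bound.

*Lower bound.* The sequence $\kappa_N$ is nondecreasing. Indeed, one can append an isolated node with zero taps and with diagonal entry $\lambda_1$ in both matrices. It therefore suffices to treat the case where $N=2n$ is a power of two.

Let $V$ be an orthogonal matrix with entries $\pm N^{-1/2}$, that is, a normalized Hadamard matrix. Put $\lambda_i=2^i$. Define a symmetric matrix $F$ by $F_{ij}=F_{ji}=1/(i-j)$ for $i$ even and $j$ odd, with all other entries zero.

Hilbert's inequality [9] states that the matrix with entries $1/(i-j)$ off the diagonal and zeros on it has norm at most $\pi$. After the indices are sorted by parity, $F$ has two off-diagonal blocks, namely a submatrix of that matrix and its transpose. Hence $\|F\|_2\le\pi$. Set

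$$
S=V\operatorname{diag}(\lambda_1,\dots,\lambda_N)V^{\mathsf T},\qquad \hat S=S+\delta\,VFV^{\mathsf T},\qquad x=\frac1{\sqrt n}\sum_{j\text{ odd}}v_j .
$$

Then $\|x\|_2=1$ and $\|\hat S-S\|_2\le\pi\delta$. For small $\delta>0$, both spectra lie in $J=[0,2^{N+1}]$. For any polynomial responses, (7) gives

$$
y_t:=\lim_{\delta\to0}\frac{e_t^{\mathsf T}\Delta x}{\delta}
=\frac1{\sqrt n}\sum_{\substack{i\text{ even}\\ j\text{ odd}}}\frac{V_{ti}}{i-j}\cdot\frac{\tilde h_t(\lambda_i)-\tilde h_t(\lambda_j)}{\lambda_i-\lambda_j}. \tag{10}
$$

If the responses are $2$-Lipschitz on $J$, then (6) yields $\|y\|_2\le2\pi\kappa_N$.

Define $f_t(\lambda_i)=\operatorname{sign}(V_{ti})\lambda_i$ for even $i$ and $f_t(\lambda_i)=0$ for odd $i$. Interpolate linearly, and extend by constants outside $[\lambda_1,\lambda_N]$. Since $\lambda_{i+1}=2\lambda_i$, the function $f_t$ is $2$-Lipschitz. Its Bernstein polynomials on $J$ converge to it uniformly. They are also $2$-Lipschitz on $J$, because their derivatives are averages of difference quotients of $f_t$.

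Passing to the limit, the inequality $\|y\|_2\le2\pi\kappa_N$ remains true when $y$ is defined by the sum in (10) with $f_t$ in place of $\tilde h_t$. For this choice and every $t$,

$$
y_t=\frac1{\sqrt{nN}}\sum_{\substack{i\text{ even}\\ j\text{ odd}}}\frac{\lambda_i}{(i-j)(\lambda_i-\lambda_j)} .
$$

All terms are positive, and those with $i>j$ are at least $1/(i-j)$. For $1\le m\le n$, exactly $n-m+1$ pairs have $i-j=2m-1$. Consequently,

$$
y_t\ge\frac1{\sqrt2\,n}\sum_{m=1}^n\frac{n-m+1}{2m-1}\ge\frac1{4\sqrt2}\sum_{m=1}^{\lceil n/2\rceil}\frac1m\ge c'\log N
$$

for an absolute constant $c'>0$. Thus $2\pi\kappa_N\ge\|y\|_2\ge c'\sqrt N\log N$. ∎
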